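\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,listings}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rs}{{\circ_s}}
\newcommand{\rd}{{\circ_d}}
\title{A short correctness proof for the Monniaux--Pain\\ 32- and 64-bit integer division algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monniaux and Pain gave algorithms that divide 32- and 64-bit integers using IEEE-754 arithmetic with rounding to nearest and fused multiply-add.
They proved in Coq that these algorithms return the C quotient and remainder whenever C defines them (the branch-free 64-bit version needs conversions that do not trap).
Their proof relies on error bounds obtained with the Gappa tool, and has separate arguments for 32-bit operands, small 64-bit divisors and large 64-bit divisors.

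We prove the same theorem, under the same assumptions, from one inequality on remainders, applied once for 32 bits and twice for 64 bits.
The distinction between small and large divisors disappears, and every bound, including those excluding overflow and underflow, is checked by hand. The new proof has not been mechanized.
\end{abstract}

\section{Introduction}
A processor with no integer divider can still divide quickly if it has a floating-point unit: it multiplies the dividend $a$ by an approximate reciprocal of the divisor~$b$, then repairs the result with integer operations.
With 64-bit operands this takes some care, since a double-precision significand holds only 53 bits.

Monniaux and Pain~\cite{MP} designed straight-line algorithms of this kind for the Kalray KV3 processor, and added them to the CompCert verified compiler~\cite{Leroy}.
Their theorem is that these algorithms agree with C division and modulo, signed and unsigned, for nonzero divisors.%
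\footnote{C also leaves undefined the signed division of $-2^{w-1}$ by $-1$ at width~$w$. Theorem~\ref{thm:main} says what happens in that case.}
The proof is written in Coq with the Flocq library~\cite{Flocq}, and leans on Gappa~\cite{Gappa} for roundoff errors.
It splits the main 64-bit computation at $b=2^{42}$, a threshold that appears nowhere in the code, and the authors report that lemmas on the magnitudes of intermediate values make up most of it.

We show that a short calculation suffices.
The algorithms compute two reciprocals, good to 22 and 44 bits, and use both in the same way: an integer $n$ is multiplied by the reciprocal, the product is rounded to an integer~$k$, and $n$ is replaced by $n-bk$.
We prove that, for the $i$-th reciprocal and whatever the sizes of $n$ and~$b$,
\[
  |n-bk| \le b/2 + 2^{-22i}\,|n| .
\]
The 64-bit algorithm takes one step with each reciprocal. Starting from $a<2^{64}$, its two remainders are thus bounded in magnitude by
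\[
  b/2+2^{42}
  \qquad\text{and then by}\qquad
  b/2+2^{-45}b+1/4 \;<\; b,
\]
so that one sign test finishes the division.
Inequalities of this shape are familiar from modular arithmetic (Section~\ref{sec:related}).
Our contribution is to show that one of them yields the whole theorem, including the ranges of the integer variables.

\section{Division Algorithms}\label{sec:algos}
The algorithms and the machine model are those of~\cite{MP}. We have only factored out a common prefix, inlined some temporaries and shortened some names.
The model is as follows.
\begin{itemize}
\item Floating-point operations follow IEEE-754~\cite{IEEE}, in single (\emph{binary32}) or double (\emph{binary64}) precision, rounding to nearest with any rule for ties. The operation \lstinline|fma(x,y,z)| rounds $xy+z$ once.
\item Integer arithmetic and integer casts at width $w$ are performed modulo~$2^w$, with signed values in two's complement.
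\item \lstinline|uround| and \lstinline|sround| convert a double to a nearest integer, of unsigned and signed 64-bit type respectively. If that integer does not fit, they yield an undefined value, without trapping. Such a value spreads to whatever is computed from it, but does not affect a conditional move that selects its other operand.
\end{itemize}

Both widths start with Algorithm~\ref{alg:inv}, which computes two approximations $y_1$ and $y_2$ of~$1/b$.%
\footnote{They are called \texttt{invbd0} and \texttt{invbd} in~\cite{MP}. The 32-bit code there obtains \texttt{bs} directly from \texttt{b}. This rounds the same real number, since a 32-bit integer converts to double precision exactly.}

\begin{algorithm}[ht]
\caption{Reciprocals of an unsigned integer $b$}\label{alg:inv}
\begin{lstlisting}
double bd    = (double) b;
float  bs    = (float) bd;
double y1    = (double) (1.0f / bs);
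double alpha = fma(-bd, y1, 1.0);
double y2    = fma(alpha, y1, y1);
\end{lstlisting}
\end{algorithm}

\subsection{32-bit Division}
Algorithm~\ref{alg:32} estimates the quotient once, using~$y_2$, and corrects it according to the sign of the remainder. Its results are $q$ and~$r$.

\begin{algorithm}[ht]
\caption{32-bit unsigned division, after Algorithm~\ref{alg:inv}}\label{alg:32}
\begin{lstlisting}
uint64_t q0 = uround((double) a * y2);
int64_t  r0 = a - b*q0;
uint32_t q  = r0<0 ? q0-1 : q0;
uint32_t r  = r0<0 ? (uint32_t) r0 + b : (uint32_t) r0;
\end{lstlisting}
\end{algorithm}

\subsection{64-bit Division}
Algorithm~\ref{alg:64} first reduces $a$ using~$y_1$, then divides what is left using~$y_2$.
We call the computation of $q_0$ the \emph{main path}.
Its result is overridden if $b=1$ or $b\ge 2^{63}$.
The \emph{branching variant}, intended for machines whose conversions trap, returns \lstinline|special| in these two cases without running the main path.

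\begin{algorithm}[ht]
\caption{64-bit unsigned division, after Algorithm~\ref{alg:inv}}\label{alg:64}
\begin{lstlisting}
uint64_t q1 = uround((double) a * y1);
int64_t  r1 = a - b*q1;
int64_t  q3 = sround((double) r1 * y2);
int64_t  r3 = r1 - b*q3;
int64_t  q2 = r3<0 ? q3-1 : q3;
uint64_t q0 = q1 + q2;
bool     big = (int64_t) b < 0;    // b >= 2^63
uint64_t special = big ? (a >= b) : a;
uint64_t q  = (b <= 1 || big) ? special : q0;
\end{lstlisting}
\end{algorithm}

At either width, the signed quotient is the unsigned quotient of the absolute values, negated if exactly one operand is negative.
The remainders not listed above are computed from the quotient as $a-bq$.%
\footnote{No listing is printed for these in~\cite{MP}. Our proof covers any expression congruent to $a-bq$ modulo~$2^w$, such as the unsigned remainder given the sign of the dividend.}

\begin{theorem}[Monniaux and Pain]\label{thm:main}
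Let $w\in\{32,64\}$, and let $a$ and $b\neq0$ be $w$-bit integers, both unsigned or both signed.
In the model above, the algorithms return the quotient $a/b$ truncated towards zero and the corresponding remainder.
The one quotient that is not representable, the signed $(-2^{w-1})/(-1)$, is returned modulo~$2^w$.
In the 32-bit algorithm and in the branching variant, no conversion from floating-point to integer is out of range.
\end{theorem}

\section{Proof of Correctness}
Let $0\le a<2^w$ and $1\le b<2^w$; signs are dealt with at the end.
We first study the \emph{ideal run} of the algorithms, in which integers and floating-point exponents are unbounded, while significands still have 24 or 53 bits.
Section~\ref{sec:machine} transfers the result to the machine.

Write $\rs$ and $\rd$ for rounding to nearest at these two precisions, with ties broken arbitrarily, and put $u=2^{-53}$.
Between $2^j$ and $2^{j+1}$, the $p$-bit numbers are $2^{j+1-p}$ apart. Thus, for every real~$x$,
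\begin{equation}\label{eq:round}
  \rs(x)=x(1+\sigma),\quad |\sigma|\le2^{-24},
  \qquad\qquad
  \rd(x)=x(1+\delta),\quad |\delta|\le u .
\end{equation}
Below, $\sigma_j$ and $\delta_j$ denote numbers obeying these bounds.

\subsection{Approximate Reciprocals}
The two fused multiply-adds form a Newton--Raphson step, which squares the relative error.
The factor $3/4$ in the next lemma leaves room for the double-precision roundings, here and in Lemma~\ref{lem:step}.

\begin{lemma}\label{lem:inv}
In the ideal run, $|1-by_i|\le\frac34\,2^{-22i}$ for $i=1,2$.
\end{lemma}

\begin{proof}
We have $b_d=b(1+\delta_1)$, $b_s=b_d(1+\sigma_1)$ and $y_1=(1+\sigma_2)/b_s$. Hence $e=1-by_1$ satisfies
\[
  |e|=\frac{|\sigma_1-\sigma_2+\delta_1(1+\sigma_1)|}{(1+\delta_1)(1+\sigma_1)}
  \le\frac{2\cdot2^{-24}+2u}{1-2^{-23}}
  \le 3\cdot2^{-24}=\tfrac34\,2^{-22}.
\]
The number $1-b_dy_1=e-(1-e)\delta_1$ is within $2u$ of~$e$. Its magnitude is less than~$1$, so rounding moves it by at most~$u$.
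Thus $\alpha=e+\eta$ with $|\eta|\le3u$; in particular $|e|,|\alpha|\le1/4$.
Finally, $by_2=(1-e)(1+\alpha)(1+\delta_2)$, so
\[
  1-by_2=e^2-(1-e)\eta-(1-e)(1+\alpha)\delta_2 ,
\]
whose magnitude is at most $e^2+6u+2u\le\bigl(\frac9{16}+\frac1{64}\bigr)2^{-44}\le\frac34\,2^{-44}$.
\end{proof}

\subsection{One Division Step}
\begin{lemma}\label{lem:step}
Let $n$ be any integer, let $i\in\{1,2\}$, and let $k$ be an integer nearest to $t=\rd(\rd(n)\,y_i)$. Then $k\ge0$ if $n\ge0$, and
\begin{equation}\label{eq:step}
  |n-bk|\le b/2+2^{-22i}\,|n| .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:round}, $t=ny_i(1+\theta)$ with $|\theta|\le2u+u^2\le3u$, and by Lemma~\ref{lem:inv}, $0<by_i\le2$.
So $n\ge0$ implies $t\ge0$, hence $k\ge0$. In the identity
\[
  n-bk=b(t-k)+n(1-by_i)-n\,by_i\,\theta ,
\]
the three terms on the right have magnitudes at most $b/2$, $\frac34\,2^{-22i}|n|$ and $6u|n|$.
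It remains to note that $6u\le2^{-46}\le\frac14\,2^{-22i}$.
\end{proof}

Take $i=2$. Since $b\ge1$, inequality~\eqref{eq:step} gives
\begin{equation}\label{eq:last}
  |n|\le b/2+2^{42}
  \quad\Longrightarrow\quad
  |n-bk|\le b/2+2^{-45}b+1/4<b .
\end{equation}
When $|n-bk|<b$, the integer $\lfloor n/b\rfloor$ equals $k-1$ if $n-bk<0$, and $k$ otherwise.
This is the correction that both algorithms make.

\subsection{32- and 64-bit Division Algorithms}\label{sec:ideal}
\paragraph{32 bits}
Since $a<2^{32}$, \eqref{eq:last} applies to $n=a$ and $k=q_0$.
Thus $|r_0|<b$, $q=\lfloor a/b\rfloor$ and $r=a-bq$.

\paragraph{64 bits}
Since $a<2^{64}$, \eqref{eq:step} with $i=1$, $n=a$ and $k=q_1$ gives
\begin{equation}\label{eq:r1}
  |r_1|\le b/2+2^{42}.
\end{equation}
So \eqref{eq:last} applies to $n=r_1$ and $k=q_3$.
Thus $|r_3|<b$, $q_2=\lfloor r_1/b\rfloor$, and
\[
  q_0=q_1+\lfloor (a-bq_1)/b\rfloor=\lfloor a/b\rfloor .
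\]
In the ideal run, therefore, the main path is correct for all operands. The special cases are needed only because machine integers are bounded.

\subsection{Correspondence with IEEE-754 Numbers and Machine Integers}\label{sec:machine}
\begin{lemma}\label{lem:machine}
Suppose that $b\le2^{63}$ and $a/b\le2^{63}$, as is always the case for $w=32$.
Then every variable of Algorithm~\ref{alg:inv}, and of Algorithm~\ref{alg:32} (for $w=32$) or the main path (for $w=64$), has the same value on the machine as in the ideal run that breaks ties in the same way.
In particular there is no infinity, NaN or undefined value.
\end{lemma}

\begin{proof}
We bound the quantities of the ideal run, beginning with the numbers passed to $\rs$ and~$\rd$. Note that rounding never crosses a power of two.
\begin{itemize}
\item $b$, $b_d$ and $b_s$ lie in $[1,2^{64}]$, so $1/b_s$ and $y_1$ lie in $[2^{-64},1]$.
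\item $b_d$ is an integer, being the rounding of one, and $y_1$ is a multiple of $2^{-87}$, being a 24-bit number at least $2^{-64}$.
So $1-b_dy_1$ is a multiple of $2^{-87}$, and we saw that its magnitude is less than~$1$.
\item Since $|\alpha|\le1/4$, both $y_1(1+\alpha)$ and $y_2$ lie in $[2^{-65},2]$.
\item For $n=a$, and by~\eqref{eq:r1} for $n=r_1$, the integer $n$ has magnitude less than $2^{64}$. So $\rd(n)\,y_i$ is zero or has magnitude in $[2^{-65},2^{65}]$.
\end{itemize}
Every number being rounded is thus zero or of magnitude in $[2^{-87},2^{65}]$.
The normal ranges of both formats contain $[2^{-126},2^{127}]$, so IEEE-754 rounding of these numbers is finite and coincides with ideal rounding.
Negation and widening to double precision are exact.

Next, each integer variable lies in the range of its type.
For $w=32$, we have $|r_0|<b<2^{32}$ and $0\le q_0=(a-r_0)/b\le2^{32}$.
For $w=64$, \eqref{eq:r1} and $|r_3|<b$ give $|r_1|,|r_3|<2^{63}$, as well as
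\[
  0\le q_1=\frac{a-r_1}{b}\le2^{63}+2^{42}+1,
  \qquad
  |q_3|=\frac{|r_1-r_3|}{b}\le2^{42}+2,
\]
and $|q_2|\le|q_3|+1$. The final quotients and remainder lie in $[0,a]$.

We conclude by induction along the code.
Given the ideal operands, a floating-point operation returns the ideal result by the first part, and \lstinline|uround| and \lstinline|sround| do so by the second.
An integer assignment stores a value congruent to the ideal one modulo $2^{32}$ or $2^{64}$, according to its type. Both values lie in the range of that type, so they are equal, even if a subexpression such as $bq_1$ wraps around.
\end{proof}

\subsection{Special Cases, Signs and Remainders}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take unsigned operands first.
If $w=32$, or if $w=64$ and $2\le b<2^{63}$, Lemma~\ref{lem:machine} applies. All conversions are then in range, and the results are correct by Section~\ref{sec:ideal}.
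Otherwise the main path is discarded or, in the branching variant, not run, and the result is \lstinline|special|.
For $b=1$ this is~$a$. For $b\ge2^{63}$ it is $1$ if $a\ge b$ and $0$ otherwise, which is right because $a<2b$.

For signed operands, $|a|$ and $|b|$ are at most $2^{w-1}$, and so are represented exactly as unsigned integers.
Restoring the sign of $\lfloor|a|/|b|\rfloor$ gives the truncated quotient modulo~$2^w$, hence exactly unless it equals $2^{w-1}$.
That happens only for $a=-2^{w-1}$ and $b=-1$.

In all cases $a-bq$ is congruent modulo $2^w$ to the true remainder. The latter lies between $0$ and~$a$, so it is representable and is the value returned.
\end{proof}

The absolute values of signed 64-bit operands always meet the hypotheses of Lemma~\ref{lem:machine}. This gives a small simplification of the code.

\begin{corollary}\label{cor:signed}
For signed 64-bit operands with $b\neq0$, Theorem~\ref{thm:main} remains true if the last three lines of Algorithm~\ref{alg:64} are replaced by $q=q_0$. No conversion from floating-point to integer is then out of range.
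\end{corollary}

This fails for unsigned operands: with $a=2^{64}-1$ and $b=1$, the argument of \lstinline|uround| is~$2^{64}$.

\section{Comparison with the Original Proof}
The length of a Coq development cannot usefully be compared with that of a proof on paper. We compare instead the mathematical steps, as described in~\cite[\S3]{MP}.

\begin{center}
\small
\begin{tabular}{p{0.2\linewidth}p{0.38\linewidth}p{0.3\linewidth}}
  Step & Original proof & This proof\\
  \hline
  Reciprocal & Error polynomial, Gappa, bound $1049\times2^{-56}$ & Error at most $e^2+8u$\\[3pt]
  32-bit quotient & Bound on $|q_d-a/b|$, where $q_d$ is the floating-point quotient & Lemma~\ref{lem:step}, $i=2$\\[3pt]
  64-bit, first step & $|r_1|\le44\times10^{11}$ if $2\le b\le2^{42}$ & Lemma~\ref{lem:step}, $i=1$\\[3pt]
  64-bit, last step & One argument for $|r_1|\le342\times10^{11}$, another for $b>2^{42}$ & Lemma~\ref{lem:step}, $i=2$\\[3pt]
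  Finiteness & Magnitude lemmas, operation by operation & One interval, $[2^{-87},2^{65}]$\\
\end{tabular}
\end{center}

The split at $2^{42}$ comes from bounding $r_1$ by a constant.
Rounding a quotient to an integer can leave a remainder as large as $b/2$, so a small constant bound exists only for small~$b$.
If the term $b/2$ is kept as it stands, the next step multiplies it by $2^{-44}$, and it becomes harmless for every~$b$.

\section{Related Work}\label{sec:related}
The closest work is~\cite{MP}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know of.
Besides the algorithms, we owe to it the remark that a relative error on a small quotient is a small absolute error, the argument for the final correction, and the plan of treating roundoff before exceptional values. None of its lemmas is assumed here.

The model~\eqref{eq:round} and the squaring of the error by a Newton--Raphson step are textbook material~\cite{Handbook}. They underlie the proofs of the IA-64 division algorithms~\cite{CGM,Harrison}.

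Bounding the remainder left by an approximate reciprocal is the usual way to analyze Barrett reduction~\cite{Barrett} and its floating-point versions~\cite{DFS,HLQ,BGLM}, and we claim no novelty for the form of~\eqref{eq:step}.
For instance, Chudnovsky and Chudnovsky~\cite{CC} use the same inequality, with $2^{-14}$ in place of $2^{-22i}$, to justify a vectorized remainder computation with quotients below~$2^{27}$.

\section{Conclusion and Perspectives}
The Monniaux--Pain algorithms are correct because a step with the first reciprocal removes 22 bits from the dividend and a step with the second removes 44, each up to a term $b/2$, and because $22+44=64+2$.
The same estimate bounds the integer variables, and shows that signed 64-bit division needs no special cases.

Our proof concerns the same sequences of operations as the original one, but it has not been checked in Coq, and so cannot yet replace it inside CompCert.
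A natural next step is to formalize Lemmas~\ref{lem:inv}, \ref{lem:step} and~\ref{lem:machine} with Flocq, once for both widths, and to measure what Corollary~\ref{cor:signed} saves on actual hardware.

\end{document}
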